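# Hybrid splitting with Gaussian-like back substitution: sharp thresholds, Dynkin diagrams and optimal schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splittings of the augmented Lagrange method (ALM) for the $m$-block separable convex problem with linear constraints, assuming full column rank and the existence of a saddle point. S. Xu proved that the Jacobian splitting, followed by a Gaussian-like back substitution, converges when the regularization parameter satisfies $\tau>(m-4)/4$. We ask which mixtures of the Jacobian and Gauss-Seidel structures the same back substitution can repair. For an arbitrary update schedule, we prove that the method converges on all problems if and only if the step size lies in $(0,1)$ and $\tau>(s-3)/4$, where $s$ is the largest eigenvalue of the Seidel matrix of the schedule. The pure schedules, in which every value read is either old or new, admit $\tau=0$ exactly when they come from root lattices of type A, D or E. If the blocks must be processed in $d$ parallel rounds and $p=\lceil m/d\rceil$, the least threshold over all schedules is $(p-4)/4$. A pure schedule attains it when $p$ is even. For odd $p\ge3$, $m=pd$ and large $d$, the best pure threshold is $(p-3)/4$. With $\tau=0$, pure schedules accommodate at most $2d+1$ blocks in $d$ rounds, with one exception: six blocks fit in two rounds, because of the lattice $\mathsf E_7$.

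**Keywords:** augmented Lagrange method, operator splitting method, parallel computing, Gaussian back substitution, Seidel matrix, root lattice

## 1 Introduction

Splitting the augmented Lagrange method (ALM) is a standard way to exploit separability in convex optimization. The model studied here is

$$
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b;\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}
$$

Each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is closed and convex, and each $A_i\in\mathbb R^{l\times n_i}$ has full column rank. We always assume that the Lagrange function

$$
L(x_1,\dots,x_m,\lambda)=\sum_{i=1}^m\theta_i(x_i)-\lambda^T\Big(\sum_{i=1}^mA_ix_i-b\Big)\tag{1.2}
$$

has a saddle point on $\Omega=\mathcal X_1\times\cdots\times\mathcal X_m\times\mathbb R^l$.

### 1.1 Splitting ways between Jacobian and Gauss-Seidel

A *schedule* is a real strictly lower triangular $m\times m$ matrix $B$. Fix $\beta>0$ and $\tau>-1$. Given $\lambda^k$ and vectors $y_j^k\in\mathbb R^l$, which play the role of $A_jx_j^k$, the prediction step computes, for $i=1,\dots,m$,

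$$
\begin{aligned}
\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{&\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac{\tau\beta}2\|A_ix_i-y_i^k\|^2\\
&+\frac\beta2\Big\|A_ix_i+\sum_{j\ne i}\big[(1-B_{ij})y_j^k+B_{ij}\tilde y_j^k\big]-b\Big\|^2\Big\},
\end{aligned}\tag{1.3}
$$

and sets $\tilde y_i^k=A_i\tilde x_i^k$. Each subproblem is strongly convex. The Jacobian structure is $B=0$, and the Gauss-Seidel structure has $B_{ij}=1$ for all $j<i$.

We call $B$ *pure* if its entries are $0$ or $1$. Its *graph* $G$ then joins two blocks when one reads the new value of the other. A schedule has *depth at most $d$* if the blocks can be divided into $d$ rounds so that $B_{ij}\ne0$ only when $j$ lies in an earlier round than $i$. The subproblems of one round can be solved in parallel.

### 1.2 Earlier work on the two extreme structures

With $\tau=0$ and the usual multiplier update, both the Gauss-Seidel sweep [4] and the Jacobian sweep [8] can diverge. He, Tao and Yuan [11] repaired the former by a Gaussian back substitution. For the latter, the optimal regularization without a correction step is $\tau>3m/4-1$ [10].

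S. Xu [15] lowered this requirement to $\tau>(m-4)/4$ by the correction

$$
v^{k+1}=v^k-\nu\,Q^{-T}(Q^T+Q)(v^k-\tilde v^k),\qquad 0<\nu<1.\tag{1.4}
$$

Here $v=(y_1,\dots,y_m,\lambda)$, and $Q$ is the matrix in the variational inequality of the prediction step. In particular, up to three Jacobian blocks need no regularization. Formula (1.4) makes sense for every schedule. It belongs to the general construction of He and Yuan [13], in which $Q^T+Q\succ0$ is a hypothesis.

### 1.3 Earlier work on mixed structures

Block-wise methods [12] treat groups of blocks in sequence and the members of each group in parallel. The version with Gaussian back substitution [7] allows any number of groups, and is proved convergent for $\tau>p-1$ when the groups have $p$ members. Y. Xu [16] lets each block read affine combinations of old and new values, and selects the weights by semidefinite programming.

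Other methods change the subproblems themselves. The rank-two method of [9] is fully parallel and needs no $m$-dependent regularization, but builds its subproblems from (1.2) instead of the augmented Lagrange function. The schemes of [2] use graph-dependent penalties and shifts. Our lower bounds concern the correction (1.4) and do not apply to these methods.

### 1.4 Contributions and outline of the paper

We ask where the number $4$ in [15] comes from, and which schedules share the freedom from regularization of the three-block Jacobian scheme. Let $e$ be the all-one vector and $J=ee^T$. Define

$$
S=J-I-2(B+B^T),\qquad \tau^*(B)=\frac{s(B)-3}{4},\tag{1.5}
$$

where $s(B)$ is the largest eigenvalue of $S$. For a pure schedule, $S$ is the Seidel matrix of $G$. Our results are as follows.

1. **The exact convergence region.** The scheme (1.3)–(1.4) converges on all problems if and only if $\tau>\tau^*(B)$ and $0<\nu<1$. When $\tau\le\tau^*(B)$, it fails on a quadratic problem with scalar blocks, whatever positive step sizes are used. The case $B=0$ shows that the conditions of [15] are sharp.

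2. **An ADE classification.** The pure schedules admitting $\tau=0$ form two infinite families, of types A and D, and finitely many exceptions of types $\mathsf E_6,\mathsf E_7,\mathsf E_8$. The three-block Jacobian scheme is $\mathsf D_4$. Three processors that independently sweep $1$, $2$ and $4$ blocks give $\mathsf E_8$ and always converge. With $1$, $2$ and $5$ blocks they can fail.

3. **Optimal schedules.** With $d$ rounds and $p=\lceil m/d\rceil$ processors, the least possible threshold is $(p-4)/4$. Thus the number of processors replaces the number of blocks in the bound of [15], and the admissible coefficient $1+\tau$ is a quarter of that in [7]. For pure schedules and each $\tau>-1/2$, we find the exact number of blocks that fit in $d$ rounds once $d$ is large. For $\tau=0$ we find it for every $d$.

The sufficiency proof in the first result follows [13, 15]. The link between Seidel matrices and root lattices is known in graph theory [3, 14]. To our knowledge, the necessity theorem, the connection of this theory with splitting methods, and the scheduling theorems are new.

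Sec. 2 introduces the basic matrices, and Sec. 3 states the algorithm. Sec. 4 determines its convergence region. Sec. 5 classifies the unregularized schedules, and Sec. 6 solves the scheduling problems.

## 2 Preliminaries

### 2.1 Variational inequality form of (1.1)

Write $w=(x_1,\dots,x_m,\lambda)$, $\theta(x)=\sum_i\theta_i(x_i)$ and

$$
F(w)=\Big(-A_1^T\lambda,\ \dots,\ -A_m^T\lambda,\ \sum_iA_ix_i-b\Big).
$$

The saddle points of (1.2) are the solutions of

$$
w^*\in\Omega,\qquad\theta(x)-\theta(x^*)+(w-w^*)^TF(w^*)\ge0\quad\forall w\in\Omega,\tag{2.1}
$$

and $(w-\bar w)^T(F(w)-F(\bar w))=0$ for all $w,\bar w$. To $w$ we associate $v=(A_1x_1,\dots,A_mx_m,\lambda)$. The iterates $v^k=(y^k,\lambda^k)$ are arbitrary vectors in $(\mathbb R^l)^{m+1}$. Matrices of order $m$ or $m+1$ act blockwise.

### 2.2 The prediction matrix

Set

$$
r^k=\sum_iy_i^k-b,\qquad\tilde r^k=\sum_i\tilde y_i^k-b,\qquad\tilde\lambda^k=\lambda^k-\beta r^k,
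$$

and let $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$ and $\tilde v^k=(\tilde y^k,\tilde\lambda^k)$. Define

$$
W=(1+\tau)I+B,\qquad Q=\begin{pmatrix}\beta W&0\\-e^T&1/\beta\end{pmatrix},\qquad D=Q^T+Q.\tag{2.2}
$$

Since $\tau>-1$, both $W$ and $Q$ are nonsingular.

**Lemma 2.1** *The predictor satisfies*

$$
\theta(x)-\theta(\tilde x^k)+(w-\tilde w^k)^TF(\tilde w^k)\ge(v-\tilde v^k)^TQ(v^k-\tilde v^k)\quad\forall w\in\Omega.\tag{2.3}
$$

**Proof** The optimality condition of (1.3) is

$$
\theta_i(x_i)-\theta_i(\tilde x_i^k)+(A_ix_i-\tilde y_i^k)^T\big\{-\tilde\lambda^k+\beta[W(\tilde y^k-y^k)]_i\big\}\ge0\quad\forall x_i\in\mathcal X_i.
$$

Moreover,

$$
\tilde r^k=-\sum_i(y_i^k-\tilde y_i^k)+\frac1\beta(\lambda^k-\tilde\lambda^k).\tag{2.4}
$$

Take the inner product of (2.4) with $\lambda-\tilde\lambda^k$ and add the $m$ inequalities. □

### 2.3 The Seidel matrix

**Lemma 2.2** *We have $D\succ0$ if and only if $\tau>\tau^*(B)$.*

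**Proof** The last diagonal entry of $D$ is $2/\beta>0$. Its Schur complement is

$$
\beta\Big(W+W^T-\frac12J\Big)=\frac\beta2\big[(3+4\tau)I-S\big].\qquad\square
$$

For $B=0$ we have $s(B)=m-1$, so $\tau^*(B)=(m-4)/4$.

## 3 Algorithm

Put $M=Q^{-T}D=I+Q^{-T}Q$. By (2.4),

$$
Q(v^k-\tilde v^k)=\big(\beta W(y^k-\tilde y^k),\ \tilde r^k\big).
$$

Solving with $Q^T$ turns (1.4) into the following procedure.

> **Algorithm 1**
>
> **Input:** a schedule $B$, parameters $\beta>0$, $\tau>-1$, $\nu>0$, and a point $(y^0,\lambda^0)$.
>
> For $k=0,1,\dots$:
>
> 1. Compute $\tilde x^k$ and $\tilde y^k$ by (1.3).
> 2. Solve the upper triangular system $W^Th^k=W(y^k-\tilde y^k)+e\,\tilde r^k$.
> 3. Set $y^{k+1}=y^k-\nu(y^k-\tilde y^k+h^k)$ and $\lambda^{k+1}=\lambda^k-\nu\beta(r^k+\tilde r^k)$.
>
> **Output:** $\tilde w^k$.

For $B=0$ this is the method of [15]. Step 2 involves only linear combinations of vectors, and runs through the rounds in reverse order.

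We call $(B,\tau,\nu)$ *convergent* if $\tilde w^k$ converges to a saddle point for every problem (1.1) and every initial point. Dividing all $\theta_i$ and all multipliers by $\beta$ reduces Algorithm 1 to the case $\beta=1$. We therefore take $\beta=1$ from now on.

## 4 Convergence

### 4.1 Global convergence and rate above the threshold

**Theorem 4.1** *Let $\tau>\tau^*(B)$ and $0<\nu<1$, and set $H=QD^{-1}Q^T$. Then $(B,\tau,\nu)$ is convergent. For every saddle point $w^*$ and every $t\ge0$,*

$$
\|v^t-\tilde v^t\|_D^2\le\frac{\|v^0-v^*\|_H^2}{\nu(1-\nu)(t+1)}.\tag{4.1}
$$

**Proof** By Lemma 2.2, $D$ and $H$ are positive definite. Also $HM=Q$ and $M^THM=M^TQ=D$. Write $z^k=v^k-\tilde v^k$.

Taking $w=w^*$ in (2.3) and using (2.1) gives $(\tilde v^k-v^*)^TQz^k\ge0$. Hence $(v^k-v^*)^TQz^k\ge\frac12\|z^k\|_D^2$. Expanding $v^{k+1}=v^k-\nu Mz^k$, we obtain

$$
\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\nu(1-\nu)\|z^k\|_D^2.\tag{4.2}
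$$

So $\{v^k\}$ is bounded and $z^k\to0$. By full column rank, $\{\tilde w^k\}$ is bounded. Passing to the limit in (2.3) shows that any cluster point $w^\infty$ solves (2.1). Then (4.2) with $v^*=v^\infty$ gives $v^k\to v^\infty$, and hence $\tilde w^k\to w^\infty$.

For the rate, put $\Delta=z^k-z^{k+1}$. Add (2.3) at step $k$ with $w=\tilde w^{k+1}$ and at step $k+1$ with $w=\tilde w^k$. This gives $(\tilde v^k-\tilde v^{k+1})^TQ\Delta\ge0$. Since $\tilde v^k-\tilde v^{k+1}=\nu Mz^k-\Delta$, we get $\nu(z^k)^TD\Delta\ge\frac12\|\Delta\|_D^2$. Therefore

$$
\|z^k\|_D^2-\|z^{k+1}\|_D^2=2(z^k)^TD\Delta-\|\Delta\|_D^2\ge(1/\nu-1)\|\Delta\|_D^2\ge0.
$$

Summing (4.2) over $k=0,\dots,t$ now yields (4.1). □

### 4.2 Failure at and below the threshold

When $D$ is not positive definite, the preceding proof breaks down. We show that the algorithm does too. It suffices to use the test problems

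$$
\min\Big\{\frac\eta2\sum_{i=1}^mx_i^2\ \Big|\ \sum_{i=1}^mx_i=0,\ x_i\in\mathbb R\Big\},\qquad\eta\ge0.\tag{4.3}
$$

For these, $\tilde w^k=\tilde v^k$, and (2.3) becomes the equation

$$
u^k:=Q(v^k-\tilde v^k)=F_\eta\tilde v^k,\qquad F_\eta=\begin{pmatrix}\eta I&-e\\e^T&0\end{pmatrix}.\tag{4.4}
$$

The saddle points form the kernel of $F_\eta$. We say that the method *fails* if $\inf_k\|u^k\|>0$. In that case $\tilde w^k$ stays a positive distance from all saddle points.

We allow variable step sizes $\nu_k>0$. The correction reads

$$
v^{k+1}=v^k-\nu_kEu^k,\qquad E=Q^{-T}DQ^{-1}=\begin{pmatrix}W^{-1}+W^{-T}&W^{-T}e\\e^TW^{-1}&2\end{pmatrix}.\tag{4.5}
$$

We will use the following observation.

$(*)$ Suppose that $\xi^{k+1}=(I-\nu_kR)\xi^k$ and that $R$ has an eigenvalue $\mu$ with $|1-\nu_k\mu|\ge1$ for all $k$. Let $\ell$ be a left eigenvector for $\mu$, and choose a real $\xi^0$ with $\ell\xi^0\ne0$. Then $|\ell\xi^k|$ is nondecreasing, so $\inf_k\|\xi^k\|>0$. If $\operatorname{Re}\mu\le0$, this applies to all positive step sizes.

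**Lemma 4.1** *Let $\eta=0$, $\kappa=e^TW^{-1}e$ and $c=\kappa(4-\kappa)$.*

*(a) If $c\le0$, there is an initial point from which the method fails for all positive step sizes.*

*(b) If $c>0$, there is an initial point from which it fails for every constant step size $\nu\ge1$.*

**Proof** Equation (4.4) gives $u^k=(-\tilde\lambda^ke,\tilde r^k)$ and $\tilde y^k=y^k+\tilde\lambda^kW^{-1}e$. With $\xi^k=(r^k,\lambda^k)$, we therefore have

$$
\begin{pmatrix}\tilde\lambda^k\\\tilde r^k\end{pmatrix}=\begin{pmatrix}-1&1\\1-\kappa&\kappa\end{pmatrix}\xi^k.
$$

This matrix has determinant $-1$, so $\inf_k\|\xi^k\|>0$ implies failure. By (4.5), $\xi^{k+1}=(I-\nu_kR_0)\xi^k$, where

$$
R_0=\begin{pmatrix}-2\kappa&\kappa\\-\kappa&2\end{pmatrix}\begin{pmatrix}-1&1\\1-\kappa&\kappa\end{pmatrix}=\begin{pmatrix}3\kappa-\kappa^2&\kappa^2-2\kappa\\2-\kappa&\kappa\end{pmatrix}.
$$

Its characteristic polynomial is $\mu^2-c\mu+c$. If $c\le0$, there is a real root $\mu\le0$. Otherwise $0<c\le4$, and both roots satisfy $\operatorname{Re}\mu=c/2$ and $|\mu|^2=c$. Thus

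$$
|1-\nu\mu|^2=1-\nu(1-\nu)c.\tag{4.6}
$$

Both assertions follow from $(*)$. □

The scalar $\kappa$ does not detect every indefinite $D$. A small curvature $\eta$ detects the remaining cases.

**Lemma 4.2** *Suppose that $0<\kappa<4$ and that $D$ is not positive definite. For every sufficiently small $\eta>0$, there is an initial point from which the method fails for all positive step sizes.*

**Proof** For $\eta>0$, the matrix $F_\eta$ and the upper block triangular matrix

$$
Q+F_\eta=\begin{pmatrix}W+\eta I&-e\\0&1\end{pmatrix}
$$

are nonsingular. By (4.4), $u^k=Pv^k$ with the nonsingular matrix $P=F_\eta(Q+F_\eta)^{-1}Q$. The iteration is $v^{k+1}=(I-\nu_kR)v^k$ with $R=EP$. By $(*)$, it suffices to find an eigenvalue of $R$ with nonpositive real part.

If $D$ is singular, then so is $E$, and $0$ is such an eigenvalue. Otherwise $H=E^{-1}$ exists. Since $E$ is congruent to $D$, the matrix $H$ has a negative eigenvalue.

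We claim that $v^THRv\ge0$ for all $v$ when $\eta$ is small. Let $\tilde v=(\tilde y,\tilde\lambda)$ be the predictor of $v$, and put $u=Pv$ and $\tilde r=e^T\tilde y$. From $v=\tilde v+Q^{-1}u$ and $u=F_\eta\tilde v$ we obtain

$$
v^THRv=v^Tu=\eta\|\tilde y\|^2+\tfrac12u^TEu.
$$

Decompose $u=u_0+\eta(\tilde y,0)$ with $u_0=(-\tilde\lambda e,\tilde r)$. Because $0<\kappa<4$,

$$
\tfrac12u_0^TEu_0=\kappa\tilde\lambda^2-\kappa\tilde\lambda\tilde r+\tilde r^2\ge c_0\|u_0\|^2
$$

for a constant $c_0>0$ independent of $\eta$. Consequently,

$$
\begin{aligned}
v^THRv&\ge\eta\|\tilde y\|^2+c_0\|u_0\|^2-\eta\|E\|\,\|u_0\|\,\|\tilde y\|-\frac{\eta^2}2\|E\|\,\|\tilde y\|^2\\
&\ge\Big(\eta-\frac{\eta^2\|E\|^2}{4c_0}-\frac{\eta^2\|E\|}2\Big)\|\tilde y\|^2.
\end{aligned}
$$

This proves the claim.

Choose $\bar v$ with $\bar v^TH\bar v<0$, and let $v(t)=\exp(-tR)\bar v$. By the claim, $v(t)^THv(t)$ is nonincreasing, so $v(t)$ does not tend to zero. Hence $R$ has an eigenvalue with nonpositive real part. □

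**Theorem 4.2** *Let $B$ be any schedule, $\tau>-1$ and $\nu>0$. Then $(B,\tau,\nu)$ is convergent if and only if*

$$
\tau>\tau^*(B)\quad\text{and}\quad\nu<1.
$$

*If $\tau\le\tau^*(B)$, there are a problem (4.3) and an initial point for which the method fails with every sequence of positive step sizes.*

**Proof** Sufficiency is Theorem 4.1. Lemma 4.1 excludes $\nu\ge1$. If $\tau\le\tau^*(B)$, then $D$ is not positive definite. Apply Lemma 4.1(a) when $\kappa\notin(0,4)$, and Lemma 4.2 otherwise. □

**Remark 4.1** The threshold locates convergence, not the fastest parameter. For $B=0$ we have $\kappa=m/(1+\tau)$. With $0<\nu<1$, the factor (4.6) is smallest at $\tau=m/2-1$ and tends to $1$ as $\tau\downarrow(m-4)/4$.

## 5 Schedules that need no regularization

In this section $B$ is pure and $0<\nu<1$. By Theorem 4.2, convergence depends only on the undirected graph $G$.

### 5.1 The classification

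*Switching* a set of vertices interchanges edges and non-edges between that set and its complement. It replaces $S$ by $\Sigma S\Sigma$, where $\Sigma$ is diagonal with entries $\pm1$. Hence it preserves $\tau^*$.

We use Witt's classification [5, Chap. 4]. An indecomposable positive definite integral lattice generated by vectors of squared length $2$, called roots, is isometric to one of $\mathsf A_n$ $(n\ge1)$, $\mathsf D_n$ $(n\ge4)$, $\mathsf E_6$, $\mathsf E_7$, $\mathsf E_8$. In terms of orthonormal vectors $f_j$, the roots of $\mathsf A_n$ are $f_i-f_j$ with $i\ne j$ and $i,j\le n+1$. The roots of $\mathsf D_n$ are $\pm f_i\pm f_j$ with $i<j\le n$.

**Theorem 5.1** *A pure schedule is convergent with $\tau=0$ if and only if one of the following holds.*

*(A) $G$ is a disjoint union of at most two cliques.*

*(D) $m\ge3$, and $G$ is obtained by switching from the complete graph with one edge removed.*

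*(E) $m\in\{5,6,7\}$, and $D$ is the Gram matrix of a basis of $\mathsf E_{m+1}$.*

*In particular, only (A) and (D) occur for $m\ge8$.*

**Proof** We use the switching-root argument of [3], with the multiplier as the switching root. By Theorem 4.2, convergence means $D\succ0$. Equivalently, $D$ is the Gram matrix of linearly independent vectors $\alpha_1,\dots,\alpha_m,\alpha_0$. By (2.2), these are roots, with

$$
\langle\alpha_0,\alpha_i\rangle=-1,\qquad\langle\alpha_i,\alpha_j\rangle=\begin{cases}1,&ij\text{ is an edge of }G,\\0,&\text{otherwise},\end{cases}
$$

for distinct $i,j\ge1$. They generate an integral lattice of rank $m+1$. It is indecomposable because no $\alpha_i$ is orthogonal to $\alpha_0$. Replacing $\alpha_i$ by $-\alpha_0-\alpha_i$ preserves the lattice and switches the vertex $i$.

If the lattice is $\mathsf A_{m+1}$, we may take $\alpha_0=f_2-f_1$. Each $\alpha_i$ is then $f_1-f_j$ or $f_j-f_2$ with $j\ge3$, and switching interchanges these two forms. After switching, the $\alpha_i$ are distinct vectors $f_1-f_j$, so the graph is complete. The graphs obtained by switching a complete graph are exactly those in (A).

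If the lattice is $\mathsf D_{m+1}$, we may take $\alpha_0=-f_1-f_2$. Each $\alpha_i$ is $f_1\pm f_j$ or $f_2\pm f_j$ with $3\le j\le m+1$. After switching, all have the first form. Since the vectors span $\mathbb R^{m+1}$, each of the $m-1$ indices $j$ occurs. Thus exactly one index occurs with both signs. Those two vectors are orthogonal, and all other pairs are adjacent. This is (D).

The remaining lattices give (E). Conversely, the vectors just described are linearly independent, so (A) and (D) imply $D\succ0$. So does (E). □

**Remark 5.1** If $B$ is the incidence matrix of a strict partial order and $\tau=0$, then $\frac12v^TDv$ (with $l=1$) is the Tits form of that order, known from representation theory [6].

### 5.2 Independent Gauss-Seidel sweeps

Suppose that processor $j$ performs a Gauss-Seidel sweep over its own $m_j\ge1$ blocks and uses old values for all other blocks.

**Corollary 5.1** *For $\tau>-1/2$, this schedule is convergent if and only if*

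$$
\sum_j\frac{m_j}{m_j+1+2\tau}<2.\tag{5.1}
$$

*For $\tau=0$, the complete list, up to order, is the following.*

| Sweep lengths | Type |
|---|---|
| one or two sweeps of any lengths | $\mathsf A_{m+1}$ |
| $(1,1,n)$, $n\ge1$ | $\mathsf D_{n+3}$ |
| $(1,2,2)$ | $\mathsf E_6$ |
| $(1,2,3)$ | $\mathsf E_7$ |
| $(1,2,4)$ | $\mathsf E_8$ |

**Proof** The matrix $W+W^T$ is block diagonal, with positive definite blocks $(1+2\tau)I+J$. Hence $D\succ0$ exactly when $e^T(W+W^T)^{-1}e<2$, which is (5.1).

Let $\tau=0$. Every summand lies in $[1/2,1)$, so two sweeps always work and four never do. For three sweeps the condition is $\sum_j1/(m_j+1)>1$, whose solutions are those listed.

To identify the types, note that on each sweep $W^{-1}$ has $1$ on the diagonal, $-1$ just below it, and zeros elsewhere. After changing the sign of the last coordinate, $E$ in (4.5) is the Cartan matrix of a tree with one central vertex and arms of lengths $m_j$. Since $Q$ is unimodular, $D$ and $E$ define the same lattice. □

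This explains the number $4$ in [15]. The Jacobian scheme corresponds to a star with $m$ arms of length one, and such a star is a Dynkin diagram exactly when $m<4$.

## 6 Optimal schedules

### 6.1 The least threshold for a given depth

Assign each block to a round. We compare three ways of using the new values from earlier rounds.

- The *block-wise schedule* reads all of them.
- The *half-weight schedule* sets $B_{ij}=1/2$ whenever $j$ lies in an earlier round than $i$.
- A *two-team schedule* also assigns each block to one of two teams. A block reads new values only from earlier rounds of its own team.

In a two-team schedule, call the blocks sharing a team and a round a *cell*. Let $C_{ij}=1$ if $i$ and $j$ lie in the same cell, including $i=j$, and let $C_{ij}=0$ otherwise. Let $\Sigma$ be diagonal, with entries $+1$ on one team and $-1$ on the other. Comparing entries gives

$$
\Sigma S\Sigma=2C-J-I.\tag{6.1}
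$$

**Theorem 6.1** *Let $1\le d\le m$ and $p=\lceil m/d\rceil$. Then*

$$
\min\{\tau^*(B)\mid B\text{ has depth at most }d\}=\frac{p-4}4.
$$

*The minimum is attained by a half-weight schedule. If $p$ is even, it is also attained by a two-team schedule, which is pure.*

**Proof** Some round contains at least $p$ blocks. On $p$ of them, the principal submatrix of $S$ is $J-I$, whose largest eigenvalue is $p-1$. Thus $s(B)\ge p-1$.

Now use rounds of at most $p$ blocks. For the half-weight schedule, all entries of $S$ between different rounds vanish, so $s(B)=p-1$. If $p$ is even, divide each round into two cells of size at most $p/2$. Then $C\preceq(p/2)I$, and (6.1) gives $s(B)\le p-1$. □

The block-wise schedule is the case of (6.1) in which one team is empty. For $d\ge2$ rounds of $p$ blocks it has $s(B)=2p-1$, attained on the difference of the indicator vectors of two rounds. Thus, for $m=pd$, the exact conditions on $\tau$ are as follows.

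| Schedule | Condition |
|---|---|
| Jacobian | $1+\tau>m/4$ |
| block-wise, $d\ge2$ | $1+\tau>p/2$ |
| two equal teams in each round, $p$ even | $1+\tau>p/4$ |
| half-weight | $1+\tau>p/4$ |

Ignoring half of the available new values therefore halves the required coefficient $1+\tau$.

### 6.2 The capacity of pure schedules

Let $N(d,\tau)$ be the largest $m$ for which some pure schedule of depth at most $d$ satisfies $\tau^*(B)<\tau$.

**Theorem 6.2** *Let $\tau>-1/2$, and let $q\ge1$ be the largest integer smaller than $2\tau+2$. Put $\delta=1$ if $2\tau$ is an integer, and $\delta=0$ otherwise. Then $N(d,\tau)\ge2qd+\delta$ for every $d\ge1$. Moreover, there is $d_0(\tau)$ such that*

$$
N(d,\tau)=2qd+\delta\qquad\text{for all }d\ge d_0(\tau).
$$

**Proof** Put $a=3+4\tau$ and $\Gamma=aI-S$. The condition $\tau^*(B)<\tau$ means $\Gamma\succ0$.

*Lower bound.* Take a two-team schedule with $2d$ cells of size $q$, and enlarge one cell to size $q+1$ if $\delta=1$. By (6.1),

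$$
\Sigma\Gamma\Sigma=2\big[(2\tau+2)I-C\big]+J.
$$

If $\delta=0$, the bracket is positive definite. If $\delta=1$, it is positive semidefinite, and its kernel is spanned by the indicator of the enlarged cell. The form $J$ is positive on that vector. In both cases $\Gamma\succ0$.

*Upper bound.* We project along a large clique, a device from the study of equiangular lines [1]. Suppose that $\Gamma\succ0$ and $m>2qd+\delta$, with $d\ge2$. The off-diagonal entries of $\Gamma$ are $+1$ on edges and $-1$ on non-edges. For a nonempty independent set $Z$,

$$
0<\mathbf 1_Z^T\Gamma\mathbf 1_Z=|Z|(a+1-|Z|),
$$

so $|Z|<a+1$. Every round is an independent set. Let $U$ be the union of the two largest rounds, so that $|U|<2(a+1)$.

Fix an integer $n$, to be chosen in terms of $\tau$ alone. If $d$ is large, Ramsey's theorem gives a clique of size $n2^{|U|}$ outside $U$. By the pigeonhole principle, it contains a clique $K$ of size $n$ and there is $\sigma\in\{\pm1\}^U$ such that $\Gamma_{ij}=\sigma_i$ for all $i\in U$ and $j\in K$.

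For $x\in\mathbb R^U$, evaluate $\Gamma$ on the vector equal to $x$ on $U$, to $-\sigma^Tx/n$ on $K$, and to zero elsewhere. Since $\mathbf 1_K^T\Gamma\mathbf 1_K=n(n+a-1)$, we obtain

$$
\Gamma_U-\Big(1-\frac{a-1}n\Big)\sigma\sigma^T\succeq0,\tag{6.2}
$$

where $\Gamma_U$ is the principal submatrix on $U$. For fixed $\tau$, there are only finitely many possible pairs $(\Gamma_U,\sigma)$. We can therefore choose $n$ so large that, for each of them, (6.2) implies

$$
\Pi:=\Gamma_U-\sigma\sigma^T\succeq0.
$$

Divide each of the two rounds in $U$ according to the sign of $\sigma$. This gives four parts, some possibly empty. For a part $Z$, let $x_Z$ equal $\sigma$ on $Z$ and zero elsewhere. Then

$$
\sigma^Tx_Z=|Z|,\qquad0\le x_Z^T\Pi x_Z=2|Z|\,(2\tau+2-|Z|).
$$

If $\delta=0$, every part has at most $q$ elements.

If $\delta=1$, every part has at most $q+1$ elements, and equality forces $\Pi x_Z=0$. Suppose that two parts $Z,Z'$ both have $q+1$ elements. Then $x=x_Z-x_{Z'}\ne0$ satisfies $\Pi x=0$ and $\sigma^Tx=0$. Hence $\Gamma_Ux=0$, contrary to $\Gamma\succ0$.

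In both cases $|U|\le4q+\delta$. The second largest round therefore has at most $2q$ blocks, and so does every round outside $U$. It follows that

$$
m\le4q+\delta+2q(d-2)=2qd+\delta,
$$

a contradiction. □

In particular, pure schedules of large depth gain nothing from an odd number of processors.

**Corollary 6.1** *Let $p\ge3$ be odd and $m=pd$. For all sufficiently large $d$, the least threshold among pure schedules of depth at most $d$ is $(p-3)/4$, the same as for $p+1$ processors.*

**Proof** A two-team schedule with cells of size at most $(p+1)/2$ has $s(B)\le p$, by (6.1). Conversely, Theorem 6.2 with $\tau=(p-3)/4$ gives $N(d,\tau)=(p-1)d+1<pd$ for large $d$. □

Without regularization, the classification determines the capacity at every depth.

**Theorem 6.3** *We have $N(d,0)=2d+1$ for every $d\ne2$, and $N(2,0)=6$.*

**Proof** Theorem 6.2 gives $N(d,0)\ge2d+1$. By the bound $|Z|<a+1=4$ in its proof, a round has at most three blocks. Hence $N(1,0)=3$ and $N(2,0)\le6$.

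Suppose that $G$ has type (A) or (D). Divide each round into the vertices that are switched and those that are not. Each part remains independent in the complete graph, or in the complete graph with one edge removed. So every part has at most one vertex, except for at most one part with two. Thus $m\le2d+1$. In type (E) we have $m\le7$, which is also at most $2d+1$ when $d\ge3$.

It remains to place six blocks in two rounds. Solve blocks $1,2,3$ in the first round. In the second round, let block $4$ read the new value of block $1$, block $5$ those of blocks $1$ and $2$, and block $6$ that of block $3$. The graph is a path on four vertices together with a disjoint edge.

On these two components, $W+W^T$ is positive definite, with determinants $5$ and $3$. The solutions of $(W+W^T)x=e$ are $(2,1,1,2)/5$ and $(1,1)/3$. Therefore

$$
2-e^T(W+W^T)^{-1}e=2-\frac65-\frac23=\frac2{15}>0.
$$

Hence $D\succ0$ and $\det D=2$. The lattices $\mathsf A_7$, $\mathsf D_7$ and $\mathsf E_7$ have determinants $8$, $4$ and $2$, so this schedule has type $\mathsf E_7$. □

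## 7 Conclusions

We have determined the convergence region of the Gaussian-like back substitution (1.4) for every fixed schedule. One Seidel eigenvalue gives the sharp regularization threshold, and the unregularized pure schedules are those of types A, D and E. For a prescribed depth, the best threshold is $(p-4)/4$, where $p$ is the number of processors. Pure schedules attain it for even $p$, and at large depth they miss it by exactly $1/4$ when $p\ge3$ is odd and $m=pd$. These results concern guaranteed convergence under this correction. They do not identify the fastest schedule on a given problem.
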